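# Universally consistent upper bounds for American options based on Monte Carlo restarts at last passage times

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article deals with upper bounds on the price of an option which may be exercised at any instant. The underlying is any càdlàg process with the Markov property at left limits (for instance, any Hunt process), and the payoff function is continuous with values in $[0,1]$. The model is accessible only through an exact simulator of paths from a given starting point. We derive a dual representation of the price in which conditional expectations are needed only at the last time the payoff exceeds a random level. It yields an estimate whose expectation is at least the price and whose root mean squared error is at most $\epsilon$. The estimate needs no time grid and uses $\exp(O(\epsilon^{-2}\log^2(2/\epsilon)))$ simulated paths, whatever the process. For Bermudan options this number is independent of the number of exercise dates. We also show that any bound on the number of paths which is independent of the number of dates must be at least $\exp(c\log^2(1/\epsilon))$, so it cannot be polynomial in $1/\epsilon$.

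*AMS classification:* Primary 91G60, 60G40; secondary 65C05, 68Q17.

*Key words and phrases:* American options, dual method, last passage times, nested Monte Carlo, universal consistency.

## 1 Introduction

The price of an American option with discounted payoff process $Z_t=f(t,X_t)$ is the value

$$V_0=\sup_\tau \mathbf E\{Z_\tau\} \tag{1}$$

of an optimal stopping problem. Simulating a stopping rule gives an estimate with expectation at most $V_0$. Estimates with expectation at least $V_0$, called *upper bounds* in the sequel, are usually obtained from the formula

$$V_0=\inf_M \mathbf E\Big\{\sup_t\,(Z_t-M_t)\Big\} \tag{2}$$

of Rogers (2002) and Haugh and Kogan (2004), where $M$ runs through the martingales starting at zero.

For Bermudan options, which have finitely many exercise dates, $M$ can be constructed by inner simulations at every date (Andersen and Broadie (2004)). Kohler (2009) combined such simulations with nonparametric regression. His upper bounds are universally consistent: they converge to the price for every bounded Markov process. Kohler, Krzyżak and Walk (2008) obtained this with fewer nested steps.

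The option in the numerical example of Kohler (2009) is American, and it is replaced by a Bermudan option on a grid of 48 steps. This lowers the price, so the result need not be an upper bound for the original option. We therefore ask:

*Do universally consistent upper bounds exist for the American option itself?*

Two difficulties arise. The supremum in (2) involves a continuum of conditional expectations, while only finitely many inner simulations can be run. And without assumptions on the process no grid is fine enough, since a payoff may appear and vanish between two grid points.

We show that the answer is nevertheless yes, for payoffs in $[0,1]$ and under the Markov and simulation assumptions of Section 2. The idea is to place the inner simulations with hindsight. We simulate a path, draw a uniform level, and restart the path from the left limit at the last time its payoff was above that level. This leads to a dual representation whose error bound is the same for all processes (Theorem 1). It gives upper bounds of accuracy $\epsilon$ from a number of paths which depends on $\epsilon$ alone (Theorem 2). That number is very large, and we prove that no method can make it polynomial in $1/\epsilon$ (Theorem 3).

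The closest earlier result known to us is due to Chen and Goldberg (2018). For an arbitrary problem with payoffs in $[0,1]$ and $T$ dates, they reach accuracy $\epsilon$ with $\exp(O(\epsilon^{-2}))\,T^{O(1/\epsilon)}$ calls to a conditional path simulator. Theorem 2 removes $T$ from this bound, at the cost of logarithmic factors in the first exponent. AmaniHamedani et al. (2026) obtain multiplicative guarantees from stronger oracles, also at a cost growing with $T$.

Other approaches use the structure of the model. Upper bounds without nesting can be built from known driving Brownian motions or jump measures (Belomestny, Bender and Schoenmakers (2009), Zhu, Ye and Zhou (2013)). Belomestny, Kaledin and Schoenmakers (2019) treat continuous time by discretization and transition densities. In a related stopping problem, Wu and Rus (2027) show that independent paths alone do not in general give tight distribution-free certificates.

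Our proofs borrow several ideas.

- Penalization of stopping problems is classical (Bensoussan and Lions (1982)), as are the energy and domination arguments for potentials (Dellacherie and Meyer (1978, 1982)).
- Profeta, Roynette and Yor (2010) relate last passage times to European option prices.
- Evaluating an iteration recursively at sampled points occurs in Broadie and Glasserman (1997), in Chen and Goldberg (2018) and, for gradient methods, in Cetin et al. (2025).
- The lower bound uses Ramsey's theorem in the manner of Moran, Snir and Manber (1985) and Correa et al. (2019), and the model of broadcasting on trees (Evans et al. (2000)).

Section 2 defines the estimate and Section 3 states the results. An example is computed in Section 4, the proofs are in Section 5, and Section 6 concludes.

## 2 Definition of the estimate

Let $E$ be a Polish space, for example $\mathbb R^d$. A *point* is a pair $p=(t,x)\in[0,1]\times E$. For each point let $\mathbf P_p$ be the law of a càdlàg path $(X_s)_{t\le s\le1}$, depending measurably on $p$. We put $X_{t-}=x$ and write

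$$\xi_s=(s,X_{s-})\qquad(t\le s\le 1).$$

Let $(\mathcal F_s)$ be the usual augmentation of the natural filtration. We assume the Markov property at left limits, also called the moderate Markov property:

**(M)** For every $p=(t,x)$ and every predictable time $\sigma$ with values in $(t,1]$, the conditional law under $\mathbf P_p$ of $(X_s)_{s\ge\sigma}$ given $\mathcal F_{\sigma-}$ is $\mathbf P_{\xi_\sigma}$.

Let $f:[0,1]\times E\to[0,1]$ be continuous. Set $Z_s=f(s,X_s)$ for $s<1$ and $Z_1=0$, so that $Z_{s-}=f(\xi_s)$. To allow exercise at maturity, place the maturity at time $1/2$ and freeze $X$ and $f$ afterwards. The option starts at $p_0=(0,x_0)$, where $X_0=x_0$ almost surely under $\mathbf P=\mathbf P_{p_0}$. Its price is (1), with the supremum taken over all $[0,1]$-valued stopping times.

Every Hunt process satisfies (M), because it is strong Markov and does not jump at predictable times. Every Bermudan problem with payoffs in $[0,1]$ is covered too. There we let $X$ be constant between the dates and include the history and the current payoff in the state. If $t$ is one of the dates, $\mathbf P_{t,x}$ begins with the transition at time $t$.

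A *call* to the simulator returns an independent path with law $\mathbf P_p$ for a point $p$ of our choice. We measure cost by the number of calls. In continuous time this is an idealization, since paths are taken to be simulated and inspected exactly.

For a path started at $(t,x)$ and $y\in(0,1)$, define the last passage time

$$L_y=\sup\{s\in[t,1]: Z_{s-}>y\},\qquad \sup\emptyset=-\infty .$$

Put $\xi_{-\infty}=\partial$, a cemetery point at which all functions vanish. A *successor* of $p$ is the point $\xi_{L_Y}$, computed from one call at $p$ and an independent uniform random variable $Y$ on $(0,1)$. The successor of $\partial$ is $\partial$. The law of the successor is given by the sub-Markov kernel

$$Ga(p)=\mathbf E_p\int_0^1 a(\xi_{L_y})\,dy. \tag{3}$$

We also need the measures

$$\mu=G(p_0,\cdot),\qquad \nu=\sum_{j=0}^\infty 2^{-j}\mu G^j ,$$

whose total masses are at most 1 and 2, respectively. The norm and inner product of $L_2(\nu)$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

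Fix $\lambda\ge1$. The role of the continuation values will be played by the solution $a_\lambda$ of

$$a=\lambda\,(f-Ga)^+ . \tag{4}$$

By an *approximation* $A$ we mean a procedure which, given $p$, returns a random number $A(p)\in[0,\lambda]$ and uses fresh randomness at each evaluation. Measurable functions with values in $[0,\lambda]$ are a special case.

In a first step we construct approximations recursively. Let $\theta=2\lambda/(2\lambda+1)$, $l\in\mathbb N$ and $A_0=0$. To evaluate $A_{k+1}$ at $p$, draw independent successors $p_1,\dots,p_l$ of $p$ and return

$$A_{k+1}(p)=\theta\cdot\Big(A_k(p)+\frac12 f(p)-\frac1{2l}\sum_{j=1}^l A_k(p_j)\Big)^+ . \tag{5}$$

The values stay in $[0,\lambda]$ because $\theta(\lambda+1/2)=\lambda$.

In a second step we turn an arbitrary approximation $A$ into an estimate of the price. Draw independent successors $p_1,\dots,p_n$ of $p_0$, and for each $i$ draw independent successors $p_{i,1},\dots,p_{i,l}$ of $p_i$. Set

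$$\hat V_0=\frac2{\sqrt\lambda}+\frac1n\sum_{i=1}^n\max\Big\{A(p_i),\ \lambda\Big(f(p_i)-\frac1l\sum_{j=1}^lA(p_{i,j})\Big)\Big\}. \tag{6}$$

## 3 Main results

Our first theorem replaces (2). For bounded measurable $a\ge0$ let

$$U_\lambda(a)=\int\max\{a,\ \lambda(f-Ga)\}\,d\mu .$$

**Theorem 1** *Let $X$ and $f$ be as in Section 2, and let $\lambda\ge1$. Then every bounded measurable $a\ge0$ satisfies*

$$V_0\le U_\lambda(a)+2/\sqrt\lambda. \tag{7}$$

*There is a $[0,\lambda]$-valued function $a_\lambda$, unique up to $\nu$-null sets, which satisfies (4) $\nu$-almost everywhere. For this function*

$$V_0-2/\sqrt\lambda\ \le\ U_\lambda(a_\lambda)=\int a_\lambda\,d\mu\ \le\ V_0 . \tag{8}$$

Thus $V_0=\lim_{\lambda\to\infty}\inf_aU_\lambda(a)$, uniformly over all models. The next theorem concerns the estimate.

**Theorem 2** *Let $X$ and $f$ be as in Section 2.*

**a)** *For all $\lambda\geq1$, all $n,l\in\mathbb N$ and every approximation $A$, we have $\mathbf E\hat V_0\ge V_0$ and*

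$$\big(\mathbf E|\hat V_0-V_0|^2\big)^{1/2}\le\frac2{\sqrt\lambda}+3\lambda\,e(A)+\frac{\lambda^2}{2\sqrt l}+\frac{\lambda}{2\sqrt n},$$

*where $e(A)^2=\int\mathbf E|A(p)-a_\lambda(p)|^2\,\nu(dp)$.*

**b)** *For $0<\epsilon\le1$ choose*

$$\lambda=\lceil64\epsilon^{-2}\rceil,\qquad n=l=\lambda^6,\qquad m=\lceil8\lambda\log\lambda\rceil,\qquad A=A_m .$$

*Then*

$$\mathbf E\hat V_0\ge V_0\qquad\text{and}\qquad\mathbf E|\hat V_0-V_0|^2\le\epsilon^2,$$

*and the estimate uses at most $\exp(C\epsilon^{-2}\log^2(2/\epsilon))$ calls, where $C$ is an absolute constant.*

For consistency alone, the payoff need not be bounded.

**Corollary 1** *There is a sequence of estimates, each using a fixed finite number of calls, with the following property. For every process as in Section 2 and every continuous $f\ge0$ with $\mathbf E\sup_sZ_s<\infty$, the estimates have expectation at least $V_0$ and converge to $V_0$ in $L_1$.*

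**Proof.** For $k\in\mathbb N$, apply Theorem 2 b) to $\min\{f,k\}/k$ with $\epsilon=k^{-2}$. Multiply the result by $k$ and add $(\sup_sZ_s-k)^+$, computed from one more path. Truncation lowers the price by at most the expectation of the added term, and this expectation tends to zero. □

**Remark.** Nonparametric regression can be used in place of (5). The function $Ga$ is the regression function of $a(p')$ on $p$, where $p'$ is a successor of $p$. Design points with law $\nu/2$ (and remaining mass at $\partial$) are obtained by taking a geometric number of successive successors of $p_0$. Let $\hat a_0=0$ and $\hat a_{k+1}=\theta(\hat a_k+(f-\hat g_k)/2)^+$, where $\hat g_k\ge0$ is a regression estimate with $\|\hat g_k-G\hat a_k\|\le\eta$. The contraction property in Section 5.2 gives

$$\|\hat a_m-a_\lambda\|\le\sqrt2\,\lambda\theta^m+\lambda\eta,$$

and Theorem 2 a) applies conditionally on the training data. The number of regressions does not depend on the number of exercise dates.

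Our last theorem applies to all estimates. They may be randomized, inspect the whole simulated paths, and choose arbitrary starting points adaptively.

**Theorem 3** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $N\in\mathbb N$, $E=\mathbb R^2$ and $f(t,x)=\min\{1,x_2^+\}$. Assume that for every $T$ there is an estimate $\tilde V$ which uses at most $N$ calls and satisfies*

$$\mathbf P\{|\tilde V-V_0|\le\epsilon\}\ge2/3$$

*for every Markov process with transitions only at the dates $k/(T+1)$, $k=1,\dots,T$. Then*

$$N\ge\exp\big(c\log^2(1/\epsilon)\big).$$

## 4 Application to an example

Consider a claim which pays $t$ if it is exercised at time $t<1$ before default, and nothing otherwise. The default time $\rho$ is standard exponential and $X_t=1_{\{t<\rho\}}$. No information arrives before default, so

$$V_0=\sup_{t<1}te^{-t}=1/e\approx0.37 .$$

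An obvious way to obtain an upper bound from a grid is to pay, at each grid date, the supremum of the payoff over the preceding cell, and to apply a Bermudan method to this dominating option. Here its holder waits until the first grid date after default, or until the end, and collects $\min\{\rho,1\}$. For every grid the value is $1-1/e\approx0.63$. Hence this construction is not consistent, even for a process with one jump.

For our method, $L_y=\min\{\rho,1\}$ whenever $y<\min\{\rho,1\}$. The inner paths therefore start at the instant of default (or at time 1), in the state in which default has not occurred. Writing functions of these points as functions of time, we get

$$Ga(t)=\int_t^1se^{t-s}a(s)\,ds+e^{t-1}a(1).$$

For $a=1_{\{t=1\}}$ this gives $Ga(t)=e^{t-1}\ge t$. Consequently $U_\lambda(a)=\int a\,d\mu=1/e=V_0$ for every $\lambda$.

## 5 Proofs

### 5.1 Two lemmas

The left continuity of $s\mapsto Z_{s-}$ and the right continuity of $Z$ imply

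$$f(\xi_{L_y})\ge y\ \text{ if }L_y>-\infty,\qquad\qquad L_y>s\ \text{ if }Z_s>y. \tag{9}$$

Fix $p=(t,x)$, and let $c(y)$ be a bounded, jointly measurable family of random variables. Its *potential* under $\mathbf P_p$ is

$$g_s=\mathbf E_p\Big\{\int_0^1c(y)1_{\{L_y>s\}}\,dy\ \Big|\ \mathcal F_s\Big\}\qquad(t\le s\le1). \tag{10}$$

This is a difference of two bounded supermartingales with right-continuous expectations, so we may take it càdlàg. We have $g_1=0$. Approximation from above by discrete stopping times shows that (10) remains true when $s$ is a stopping time.

**Lemma 1** *Let $a$ be bounded and measurable, and let $g$ be the potential of $c(y)=a(\xi_{L_y})$. Then, almost surely, $g_{s-}=Ga(\xi_s)$ for all $s\in(t,1]$.*

**Proof.** Let $\sigma$ be a predictable time with values in $(t,1]$. Using (10) along an announcing sequence, and dominated convergence for conditional expectations along increasing $\sigma$-fields, we get

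$$g_{\sigma-}=\mathbf E_p\Big\{\int_0^1a(\xi_{L_y})1_{\{L_y\ge\sigma\}}\,dy\ \Big|\ \mathcal F_{\sigma-}\Big\}.$$

If $y<\sup_{r\ge\sigma}Z_{r-}$, then $L_y\ge\sigma$, and $L_y$ is also the last passage time of the path started at $\xi_\sigma$. If $y>\sup_{r\ge\sigma}Z_{r-}$, then $L_y<\sigma$ by (9). Hence (M) gives $g_{\sigma-}=Ga(\xi_\sigma)$.

Both $g_{s-}$ and $Ga(\xi_s)$ are predictable processes. By the predictable section theorem, two such processes which agree almost surely at every predictable time are indistinguishable (Dellacherie and Meyer (1978), Chapter IV). □

**Lemma 2** *For every bounded measurable $a$ we have $\|a-\frac12Ga\|\le\|a\|$.*

**Proof.** We first show that at every point $p=(t,x)$

$$(Ga)^2\le2\,G(a\cdot Ga). \tag{11}$$

Let $g$ be as in Lemma 1 and let $t=s_0<\dots<s_k=1$. From $u^2-v^2\le2u(u-v)$ and (10) we get

$$\mathbf E_p\{g_{s_i}^2-g_{s_{i+1}}^2\}\le2\,\mathbf E_p\int_0^1g_{s_i}\,a(\xi_{L_y})1_{\{s_i<L_y\le s_{i+1}\}}\,dy,$$

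and in the same way

$$Ga(p)^2-\mathbf E_pg_t^2\le2\,\mathbf E_p\int_0^1Ga(p)\,a(\xi_{L_y})1_{\{L_y=t\}}\,dy .$$

Add these inequalities and let the mesh tend to zero. The factor $g_{s_i}$ converges boundedly to $g_{L_y-}=Ga(\xi_{L_y})$, which proves (11).

At $p_0$, inequality (11) shows that $\int a\cdot Ga\,d\mu\ge0$. Since $\nu G=2(\nu-\mu)$, integrating (11) with respect to $\nu$ yields

$$\|Ga\|^2\le4\langle a,Ga\rangle-4\int a\cdot Ga\,d\mu\le4\langle a,Ga\rangle .$$

Expanding $\|a-\frac12Ga\|^2$ gives the assertion. □

### 5.2 Proof of Theorem 1

*In the first step we show (7).* Put $\delta=\lambda^{-1/2}$ and let $\tau$ be a stopping time. Set

$$z=(Z_\tau-\delta)^+,\qquad c(y)=\delta^{-1}z\,1_{\{z<y<Z_\tau\}} .$$

Then $0\le c\le1/\delta$ and $\int_0^1 c(y)\,dy=z$. Let $\zeta$ be the potential of $c$, and let $g$ be the potential of $a(\xi_{L_y})$. Since $z$ is $\mathcal F_\tau$-measurable, $\zeta_s\le z$ for $s\ge\tau$. By (9), $\zeta_\tau=z$.

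Let $h=\zeta-g$ and $\sigma=\inf\{s\ge\tau:h_s\le\delta\}$. Then $\sigma\le1$ and $h_\sigma\le\delta$, so (10) implies

$$\mathbf Eh_\tau\le\delta+\mathbf E\int_0^1\big(c(y)-a(\xi_{L_y})\big)1_{\{\tau<L_y\le\sigma\}}\,dy . \tag{12}$$

Suppose that $c(y)>0$ and $\tau<L_y\le\sigma$. By the definition of $\sigma$, Lemma 1 and (9),

$$\delta\le h_{L_y-}\le z-Ga(\xi_{L_y})\le(f-Ga)(\xi_{L_y}).$$

Therefore $c(y)\le1/\delta=\lambda\delta\le\lambda(f-Ga)(\xi_{L_y})$. If $c(y)=0$, the integrand in (12) is nonpositive. In all cases the integrand is at most $(\lambda(f-Ga)-a)^+(\xi_{L_y})$. Since $\mathbf Eg_\tau\le\int a\,d\mu$, we conclude that

$$\mathbf EZ_\tau\le\delta+\mathbf Eg_\tau+\mathbf Eh_\tau\le2\delta+\int\Big(a+\big(\lambda(f-Ga)-a\big)^+\Big)d\mu=2\delta+U_\lambda(a).$$

*In the second step we construct $a_\lambda$.* The map

$$\Phi a=\theta\big(a+\tfrac12(f-Ga)\big)^+$$

sends the closed set $\{0\le a\le\lambda\}$ of $L_2(\nu)$ into itself. By Lemma 2 it is a contraction with constant $\theta<1$, so it has a unique fixed point. Since $\theta/(2(1-\theta))=\lambda$, the equation $a=\Phi a$ is pointwise equivalent to (4).

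*In the third step we show (8).* By (4), $U_\lambda(a_\lambda)=\int a_\lambda\,d\mu$, and the left inequality follows from (7). Let $g$ be the potential of $a_\lambda(\xi_{L_y})$ and let $\tau=\inf\{s:g_s\le Z_s\}$. Then $\tau\le1$ and $g_\tau\le Z_\tau$.

If $0<L_y\le\tau$, then $g_{L_y-}\ge Z_{L_y-}$. By Lemma 1 and (4), $a_\lambda(\xi_{L_y})$ vanishes on this set, up to a $\mathbf P\otimes dy$-null set. The case $L_y=0$ is excluded by $Z_{0-}=Z_0$ and (9). Hence

$$\int a_\lambda\,d\mu=\mathbf Eg_\tau\le\mathbf EZ_\tau\le V_0 .\qquad\square$$

### 5.3 Proof of Theorem 2

**a)** Let $\bar a(p)=\mathbf EA(p)$. Given $p_i$, the two arguments of the maximum in (6) have expectations $\bar a(p_i)$ and $\lambda(f-G\bar a)(p_i)$. Jensen's inequality and (7) give

$$\mathbf E\hat V_0\ge2/\sqrt\lambda+U_\lambda(\bar a)\ge V_0 .$$

Almost surely $a_\lambda(p_i)=\max\{a_\lambda,\lambda(f-Ga_\lambda)\}(p_i)$. So the $i$-th maximum in (6) differs from $a_\lambda(p_i)$ by at most

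$$|A(p_i)-a_\lambda(p_i)|+\frac\lambda l\sum_{j=1}^l|A(p_{i,j})-a_\lambda(p_{i,j})|+\lambda\Big|\frac1l\sum_{j=1}^la_\lambda(p_{i,j})-Ga_\lambda(p_i)\Big| .$$

We have $\mu\le\nu$ and $\mu G\le2\nu$, and a $[0,\lambda]$-valued random variable has variance at most $\lambda^2/4$. The root mean square of the last display is therefore at most

$$(1+\sqrt2\lambda)\,e(A)+\frac{\lambda^2}{2\sqrt l}.$$

Finally, $n^{-1}\sum_ia_\lambda(p_i)$ has standard deviation at most $\lambda/(2\sqrt n)$, and by (8) its mean lies in $[V_0-2/\sqrt\lambda,V_0]$. Minkowski's inequality proves a).

**b)** Let $\bar a_k(p)=\mathbf EA_k(p)$. Comparing (5) with $a_\lambda=\Phi a_\lambda$, we get for $\nu$-almost all $p$

$$|A_{k+1}(p)-a_\lambda(p)|\le\theta\,\Big|A_k(p)-a_\lambda(p)-\frac1{2l}\sum_{j=1}^lA_k(p_j)+\frac12Ga_\lambda(p)\Big| .$$

The random variable inside the absolute value on the right has mean $(I-\frac12G)(\bar a_k-a_\lambda)(p)$. By independence, its variance is at most $\operatorname{Var}A_k(p)+\lambda^2/(16l)$. Integration with respect to $\nu$ and Lemma 2 yield

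$$e(A_{k+1})^2\le\theta^2\Big(e(A_k)^2+\frac{\lambda^2}{8l}\Big).$$

Now $e(A_0)^2\le2\lambda^2$, $\theta^2/(1-\theta^2)\le\lambda$ and $\theta\le\exp(-1/(3\lambda))$. With the given parameters,

$$e(A_m)^2\le2\lambda^2\theta^{2m}+\frac{\lambda^3}{8l}\le\frac94\lambda^{-3}.$$

By a), the root mean squared error is at most $8/\sqrt\lambda\le\epsilon$.

By induction, one evaluation of $A_k$ needs at most $(l+1)^k-1$ calls. Hence (6) needs at most $n(l+1)^{m+1}$ calls, which is bounded as claimed. □

### 5.4 Proof of Theorem 3

We construct a killed Markov chain with two initial states of different price. These states are hard to distinguish if the chain can be restarted only at its beginning or just before it is killed. We then run the chain on a random clock which makes all other restarts useless.

Let $J$ be the largest positive integer with $6^{-J}/(32J)\ge\epsilon$. For small $\epsilon_0$ we have $J\ge2$ and $J\ge\frac12\log(1/\epsilon)$. Put

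$$\kappa=\frac{2^{-J}}{4J},\qquad\Delta=\frac{3^{-J}\kappa}2\ge4\epsilon .$$

It suffices to show $N\ge2^{J^2}/12$.

*In the first step we define the chain and compute its prices.* Its states are pairs $(k,s)$ of a level $k\in\{1,\dots,J+1\}$ and a sign $s\in\{-1,1\}$. In one step from $(k,s)$ the chain

- is killed with probability $\kappa$;
- moves to $(k-j,-s)$ with probability $3^{-j}$, for $1\le j<k$;
- moves, with the remaining probability $r_k\ge1/4$, to a uniformly chosen state of level at most $J$.

Let $Q$ be the corresponding substochastic matrix. Let $b=1$ at $(1,1)$ and on level $J+1$, and $b=-1$ elsewhere. The payoff is $1/2$ while the chain is alive. After the chain is killed from a state $i$, the payoff stays at $(1+b(i))/2$.

With an unlimited number of steps the price is $(1+v)/2$, where $v$ is the unique solution of $v=\max\{0,\kappa b+Qv\}$. This solution is given by

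$$v(1,1)=\frac{\kappa}{1-r_1/(2J)}\in\Big[\kappa,\frac{4\kappa}3\Big],\qquad v(J+1,s)=\kappa+\Big(\frac{r_{J+1}}{2J}+3^{-J}1_{\{s=-1\}}\Big)v(1,1),$$

and $v=0$ at all other states. To check the last assertion, note that level $J+1$ is never re-entered and that $Q(\cdot,(1,1))\le1/3+1/4<3/4$. So the prices for the initial states $(J+1,1)$ and $(J+1,-1)$ differ by at least $\Delta$.

*In the second step we analyze a restricted experiment.* The state from which the chain is killed has transition matrix $R=\kappa(I-Q)^{-1}$. Consider an observer who grows a tree whose root carries the state $(J+1,s)$. In each of at most $N$ turns he selects a node and attaches a child, whose state is drawn according to $R$. He sees the levels of all nodes, and the signs of the nodes of level 1. We claim that the laws of his observations for $s=1$ and $s=-1$ have total variation distance at most

$$3N2^{-J^2}. \tag{13}$$

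Let $S\psi(k)=\psi(k-1)$, with $\psi(0)=0$. On functions of the form $s\psi(k)$, the matrix $I-Q$ acts as $\sum_{j\ge0}3^{-j}S^j$. Hence $R$ acts on them as $\kappa(I-S/3)$. By symmetry in the sign we can write

$$R\big((k,s),(k',s')\big)=\tfrac12\,\pi(k,k')\big(1+ss'\gamma(k,k')\big),$$

where $\pi$ is the transition matrix of the levels and

$$\pi(k,k')\gamma(k,k')=\kappa\big(1_{\{k'=k\}}-\tfrac131_{\{k'=k-1\}}\big).$$

From $R\ge RQ$ we get $\pi(k,k')\ge1/(4J)$ for $k'\le J$. For these $k'$ it follows that $|\gamma(k,k')|\le2^{-J}$, and that $\gamma(k,k')=0$ unless $k'\in\{k,k-1\}$. A node of level $J+1$ has the state of the root, and we identify it with the root.

Fix a complete record of observations. The observer's choices and the levels contribute the same factor to its probability for both values of $s$. For a node $w$, let $\ell_w$ be the log-likelihood ratio, for sign $1$ against sign $-1$ at $w$, of the observed signs strictly below $w$. It is a sum of contributions of the children $w'$ of $w$. With $\gamma$ denoting the coefficient of the edge, a child of level 1 contributes at most $2\operatorname{artanh}|\gamma|\le3|\gamma|$ in absolute value. Any other child contributes

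$$2\operatorname{artanh}\big(\gamma\tanh(\ell_{w'}/2)\big),$$

which is at most $|\gamma||\ell_{w'}|$ in absolute value.

A path from the root to level 1 on which no coefficient vanishes has at least $J$ edges. Therefore $|\ell_{\rm root}|\le3N2^{-J^2}$ for every record, and (13) follows.

*In the third step we define the clock.* Choose $h\in(0,1)$ with $(N+N^2)h\le1/48$. Let $D$ be a sum of $N$ independent geometric variables on $\{1,2,\dots\}$ with success probability $h^2\kappa$. Choose an integer $B\ge N$ with

$$\mathbf P\{D>B\}\le\min\{1/48,\Delta/8\}.$$

Let $\mathcal W$ be the set of nonempty words of length at most $B$ in the letters $1,\dots,B$. Order it lexicographically, with each word preceding its extensions.

Let $F$ be any set of $K=2|\mathcal W|+1$ of the $T$ dates. Call its elements *positions* $1,\dots,K$, and assign the words in order to the even positions. The state of the process consists of a word, initially empty, and a state of the chain. At the date of a one-letter extension of the current word, a *tick* occurs with probability $h$, and then this extension becomes the current word. At a tick the chain makes a step with probability $h$. Nothing happens at other dates or after the chain is killed.

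The price of this Bermudan option is within $\Delta/8$ of $(1+v(J+1,s))/2$. Indeed, the process which equals $(1+v)/2$ before killing and the payoff afterwards is a supermartingale dominating the payoff. Conversely, the optimal rule of the first step can be followed unless the clock runs out of words, which has probability at most $\Delta/8$.

Compare $\tilde V$ with the midpoint of the two prices from the first step. This recovers $s$ with probability at least $2/3$, for both signs and every $F$, however the states are represented in $\mathbb R^2$ with the payoff as second coordinate.

*In the fourth step we hide the states.* For each date and each of the finitely many states, draw $r$ independent uniform labels from $[0,1]$. At each date the process displays one of the $r$ labels of its state, chosen at random, together with its payoff. The initial point is $(0,1/2)$. Every point which is not valid for its date moves to $(-1,0)$. For almost every choice of labels this is a Markov process in $\mathbb R^2$ with the same price.

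Average over the labels. Apart from an event of probability at most $N^2T/r$, the displayed labels are independent and uniform. A starting point which has not been displayed for its date is almost surely invalid. So the estimate can generate the labels itself. Letting $r\to\infty$, we obtain a randomized strategy $\mathsf S_T$ of the following kind.

In each of $N$ turns, $\mathsf S_T$ selects an earlier path and a *cut* between consecutive dates. The cut may also lie before or after all dates; the former gives a fresh path. The new path agrees with the old one up to the cut and is continued independently. The strategy sees only the *response*, which is the killing date (if any) and the final payoff. At the end it guesses $s$, and it is correct with probability at least $2/3$ for both signs and every $F$. We extend $\mathsf S_T$ arbitrarily to sequences of responses which cannot occur.

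*In the fifth step we hide the numerical values of the dates.* Restrict $\mathsf S_T$ to responses at even positions of $F$, and record dates and cuts only relative to the positions. This gives a probability law $\Lambda_{T,F}$ on a finite set of deterministic strategies. The set does not depend on $T$ or $F$.

Ramsey's theorem states that, for given $K$, $r$ and number of colours, every colouring of the $K$-subsets of a sufficiently large finite set is constant on the $K$-subsets of some set of size $r$. Colour $F$ by a rounded version of $\Lambda_{T,F}$. For every $r\ge K$ we obtain a number $T$ and a set $H_r$ of $r$ dates such that the laws $\Lambda_{T,F}$, $F\subset H_r$, are within total variation distance $1/r$ of each other. Along a subsequence they converge to a law $\Lambda$. This law again succeeds with probability at least $2/3$ for both signs.

Call a maximal run of positions without an observed killing date a *gap*. Killing dates are even positions, so there is a nonempty gap on either side of each of them. The law $\Lambda$ has two properties.

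(i) *Almost surely, every cut lies at an end of a gap.* Fix the earlier responses and two consecutive positions in one gap. Given $q$, for large $r$ there are $q$ sets $F\subset H_r$ for which these responses have the same actual dates, while the intervals between the two positions are disjoint. Fed with these responses, $\mathsf S_T$ places its next cut in at most one of the intervals. So under $\Lambda$ the cut separates the two positions with probability at most $1/q$, and $q$ is arbitrary.

(ii) *Describe each turn by the selected path, the gap and its end. For a given sequence of responses, the joint law of these descriptions and the final guess depends only on the final payoffs and the relative order of the killing dates.* Take two sequences which agree in these respects. For large $r$ choose $F,F'\subset H_r$ so that the two sequences become the same actual responses, and so that corresponding gaps share a date. Then $\mathsf S_T$ makes the same actual cuts. By (i), with probability tending to one these cuts are ends of gaps for both $F$ and $F'$. Comparison with the killing dates and the shared dates shows that they are the same ends of corresponding gaps. Passing to the limit proves (ii).

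By taking successive conditional probabilities in (ii), we can run $\Lambda$ knowing only the final payoffs and the order of the killing dates.

*In the sixth step we reduce $\Lambda$ to the experiment of the second step.* A path restarted after its killing repeats a known response, so we consider only turns which start alive. Call such a turn *bad* if one of the following happens.

- The chain is killed at the first tick. This has probability at most $h$.
- The first tick leads to a word used by an earlier path. This has probability at most $Nh$, since each path uses at most one one-letter extension of a given word.
- The clock runs out of words before the chain is killed.

Until the first bad turn, every turn begins its trials for a tick at letter 1 or at a letter no larger than one already used. All letters and lengths needed are thus bounded by the total number of trials, which is dominated by $D$. Altogether, a bad turn occurs with probability at most $1/24$.

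Assume that no turn is bad. Let turn $i$ start at the word $v_i$ and have its first tick at $v_iu_i$. Let it be killed at the date $w_iu_i'$. Here $u_i,u_i'$ are letters, and $w_i$ begins with $v_iu_i$. Call the empty word and the words $w_i$ *anchors*. We show by induction over the turns:

(α) Every turn starts at an anchor.

(β) Every observed killing date which begins with $v_iu_i$ is a proper extension of $w_i$.

For (α), suppose that a cut finds the selected path at a word $z$ which is not an anchor. For some earlier turn $i$, the word $z$ then begins with $v_iu_i$, and the next word $z'$ of the path is a prefix of $w_i$. The cut lies between $z$ and $z'$. By (i) there is an observed killing date $d$ with $z\le d\le z'$. Such a word begins with $z$, so (β) gives $d>w_i\ge z'$. This is a contradiction.

For (β), no killing date from before turn $i$ begins with $v_iu_i$, because that word was unused. The killing date of turn $i$ extends $w_i$. Suppose that the killing date of a later turn $j$ begins with $v_iu_i$. Then so does $v_j$, since otherwise $v_ju_j$ would be a prefix of $v_iu_i$ and hence used. By (α), $v_j=w_k$ for an earlier turn $k$. Applying (β) to $w_ku_k'$ shows that $v_j$ begins with $w_i$, which completes the induction.

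Now give the empty word the empty address. Give $w_i$ the address of $v_i$ followed by $u_i$, and give the killing date $w_iu_i'$ the address of $w_i$ followed by $u_i'$. All letters through which a given anchor is left are distinct. Therefore the addresses of anchors and killing dates have the same order and prefix relations as the words themselves. In particular, they determine the order of the killing dates, whether a turn starts alive and at which anchor, and the first letter available for its tick.

The letters $u_i$ and $u_i'$ arise from geometric waiting times which are independent of the chain, so the observer of the second step can generate them himself. The state of the chain at $w_i$ is drawn according to $R$ from the state at $v_i$. The final payoff is a function of its level and, on level 1, of its sign. Thus the observer, with the anchors as nodes, reproduces the run of $\Lambda$ outside an event of probability at most $1/24$.

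He therefore guesses $s$ correctly with probability at least $5/8$ for both signs. By (13), $3N2^{-J^2}\ge1/4$, which is the required bound. □

## 6 Conclusion

Universally consistent upper bounds exist for American options with continuous payoff functions in $[0,1]$, provided that the underlying process has the Markov property at left limits and can be simulated exactly from given points. Restarting at last passage times makes a time grid unnecessary. It also makes the number of simulated paths independent of the process, its dimension and the number of exercise dates.

For accuracy $\epsilon$, the smallest such number lies between $\exp(c\log^2(1/\epsilon))$ and $\exp(C\epsilon^{-2}\log^2(2/\epsilon))$. Its exact order remains open. The recursive estimate is far too expensive for practical use, and the regression version has not been tested numerically.
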